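# Quantitative Statistical Robustness in Distributionally Robust Optimization Models via Exact Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Zhang studied how the law of the optimal value of a distributionally robust optimization (DRO) model responds to a perturbation of the sampling distribution. They stated Kantorovich bounds, uniform in the sample size, for moment conditions, ζ-balls and shortfall risk. We treat all three models with one elementary penalty identity. It moves the sample from the constraint to the objective, where Lipschitz dependence on the data can be read off. The general, ζ-ball and shortfall theorems are proved in full, with explicit constants. The moment theorem, read with the uniform constant that its proof claims, is false under its printed hypothesis. We give a counterexample and prove a corrected version.

**Keywords.** DRO models, exact penalty, moment conditions, ζ-balls, shortfall risk, quantitative statistical robustness

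## 1 Introduction

This paper concerns the optimal value of the data-driven problem

$$\text{(DRO)}\qquad \hat\vartheta_N(\xi^1,\dots,\xi^N):=\inf_{x\in X}\ \sup_{R\in\mathcal P_N}\ \mathbb E_R[f(x,\xi)],\tag{1.1}$$

where the ambiguity set $\mathcal P_N$ consists of distributions on $\Xi\subset\mathbb R^k$ and is built from a sample $\xi^1,\dots,\xi^N\in\Xi$ with empirical distribution $P_N$. Three models will be considered.

**Example 1.1 (Delage and Ye [5])** With $\mu_N$ and $\Sigma_N$ the mean and covariance of $P_N$, and $\gamma_1,\gamma_2\ge0$, the set $\mathcal P_N$ is defined by

$$\mathbb E_R[\xi-\mu_N]\,\mathbb E_R[\xi-\mu_N]^T\preceq\gamma_1\Sigma_N,\qquad \mathbb E_R[(\xi-\mu_N)(\xi-\mu_N)^T]\preceq\gamma_2\Sigma_N .$$

**Example 1.2 (Pichler and Xu [11])** For a family $\mathscr G$ of functions on $\Xi$, put $\mathsf{dl}_{\mathscr G}(R,S):=\sup_{h\in\mathscr G}|\mathbb E_Rh-\mathbb E_Sh|$ and take for $\mathcal P_N$ the ζ-ball

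$$\mathcal B_{\mathscr G}(P_N,r):=\{R:\mathsf{dl}_{\mathscr G}(R,P_N)\le r\}.$$

The family $\mathscr G_L$ of 1-Lipschitz functions on $\mathbb R^k$ gives the Kantorovich metric $\mathsf{dl}_{K,k}$. The corresponding ball is used in the learning model of Shafieezadeh-Abadeh et al. [13].

**Example 1.3 (Guo and Xu [7])** Given a loss function $l$ and a level $\lambda$, the robust shortfall risk is the least $t\in\mathbb R$ such that $\mathbb E_R[l(-\xi-t)]\le\lambda$ for every $R\in\mathcal B_{\mathscr G_L}(P_N,r)$.

Suppose the data are drawn from a contaminated distribution $Q$ instead of $P$. Qualitative robustness of risk estimators under such a change was studied by Cont et al. [4] and Krätschmer et al. [10]. Guo and Xu [8] introduced the quantitative notion, which was developed by Wang et al. [14] and Chen et al. [3]. For an estimator $T_N$, it asks that

$$\Delta(T_N;P,Q):=\mathsf{dl}_{K,1}\big(P^{\otimes N}\circ T_N^{-1},\,Q^{\otimes N}\circ T_N^{-1}\big)\le C\,\mathsf{dl}_{K,k}(P,Q)\quad\text{for all }N.\tag{1.2}$$

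Xu and Zhang [15] state (1.2) for estimators that are Lipschitz in the sample (their Theorem 2.1) and for the three models above (their Theorems 3.1, 4.1 and 5.1). All references to [15] are to the preprint of December 4, 2021.

The step from Lipschitz continuity to (1.2) is known to be short; see [8] and the coupling argument of Bobbia et al. [1, Corollary 2.6]. The work lies in proving Lipschitz continuity. In [15] this is done by estimating Hausdorff distances between feasible sets. That route uses the stability theorem of Zhang et al. [17] for moment systems, that of Pichler and Xu [11] for balls, Robinson's error bound [12] and Klatte's theorem [9]. Two covering and chaining arguments then turn local estimates into global ones.

We never compare two feasible sets. Instead we write each optimal value as an infimum or supremum, over sets independent of the sample, of functions that are Lipschitz in the sample. This has the following consequences.

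- First, one lemma with a three-line proof replaces all four stability results and both chaining arguments. No optimal coupling or duality theorem is needed.
- Second, Theorems 2.1, 4.1 and 5.1 and Propositions 3.2 and 4.1 of [15] are obtained at full strength. The two results on balls become one statement with the same constants. The shortfall bound needs fewer assumptions and has an explicit constant.
- Third, we clarify Theorem 3.1 of [15]. Its printed hypothesis does not give a constant independent of $P$ and $Q$ (Example 3.1), so that form cannot be proved. We prove it under the hypothesis that the argument in [15] actually uses, and add a bound that allows the Slater condition to fail on some samples.

The tools are classical. Exact penalization is due to Eremin and Zangwill; see [16] and the survey [2]. Moving a point toward a strictly feasible one also underlies [11, 12, 17]. J. Guo [6, Section 6.6] uses this device to prove stability of the optimal value over Wasserstein balls, and for that special case our saving is small. Our contribution is the reduction of all three models to the same identity, together with the correction of the moment theorem.

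Section 2 contains the two general arguments. Sections 3, 4 and 5 apply them to the three models, with theorems numbered as in [15]. Section 6 concludes.

We write $\mathscr P(\Xi)$ for the probability measures on a nonempty Borel set $\Xi$, and $\mathscr P_1(\Xi)$ for those with finite first moment. Vectors carry the Euclidean norm and matrices the Frobenius norm. The symmetric $k\times k$ matrices are denoted by $\mathcal S^k$, and $t_+:=\max\{t,0\}$. A function on $\Xi^N$ is *$L$-Lipschitz in the sample* if it is $L$-Lipschitz for the metric

$$\rho(\vec\xi,\vec\eta):=\frac1N\sum_{i=1}^N\|\xi^i-\eta^i\|.$$

## 2 Quantitative statistical robustness

We repeatedly use the fact that a finite-valued supremum or infimum of $L$-Lipschitz functions is $L$-Lipschitz. For instance, an $L$-Lipschitz function $h$ on $\Xi$ has the McShane extension $\inf_{\eta\in\Xi}\{h(\eta)+L\|\cdot-\eta\|\}$ to $\mathbb R^k$. Hence

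$$|\mathbb E_Ph-\mathbb E_Qh|\le L\,\mathsf{dl}_{K,k}(P,Q),\qquad P,Q\in\mathscr P_1(\Xi).\tag{2.1}$$

**Lemma 2.1 (Exact penalty)** *Let $Z$ be a convex set, $\varphi:Z\to\mathbb R$ concave, $g:Z\to\mathbb R$ convex and $M\ge0$. Assume that some $s\in Z$ satisfies $g(s)\le0$ and*

$$\varphi(z)-\varphi(s)\le M\big(g(z)-g(s)\big)\quad\text{whenever }g(z)>0.\tag{2.2}$$

*Then*

$$\sup_{z\in Z,\ g(z)\le0}\varphi(z)=\sup_{z\in Z}\big\{\varphi(z)-M\,g(z)_+\big\}.$$

Condition (2.2) holds with $M=D/a$ if $\sup\varphi-\inf\varphi\le D$ and $g(s)\le-a<0$. This is the familiar Slater case. The more general form (2.2) lets us also handle unbounded objectives and balls of radius zero without loss in the constant.

**Proof.** The inequality "$\le$" is clear. If $g(z)>0$, put $\theta:=g(z)/(g(z)-g(s))\in(0,1]$ and $z':=(1-\theta)z+\theta s$. Then $g(z')\le0$ and

$$\varphi(z')\ge\varphi(z)-\theta\big(\varphi(z)-\varphi(s)\big)\ge\varphi(z)-Mg(z).\qquad\blacksquare$$

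**Theorem 2.1 (Quantitative statistical robustness)** *If $T_N:\Xi^N\to\mathbb R$ is $L$-Lipschitz in the sample, then*

$$\Delta(T_N;P,Q)\le L\,\mathsf{dl}_{K,k}(P,Q)\qquad\text{for all }P,Q\in\mathscr P_1(\Xi).$$

The proof is the standard Lindeberg replacement of one observation at a time. We include it so that the product inequality of [8] need not be quoted.

**Proof.** Take independent $\xi^1,\dots,\xi^N\sim P$ and $\eta^1,\dots,\eta^N\sim Q$. For a 1-Lipschitz $h:\mathbb R\to\mathbb R$, set

$$H_i:=h\big(T_N(\eta^1,\dots,\eta^i,\xi^{i+1},\dots,\xi^N)\big),\qquad 0\le i\le N.$$

These variables are integrable because $h\circ T_N$ grows at most linearly. The expressions for $H_{i-1}$ and $H_i$ differ only in the $i$th argument, in which $h\circ T_N$ is $(L/N)$-Lipschitz. Conditioning on the other arguments and using (2.1) gives $|\mathbb EH_i-\mathbb EH_{i-1}|\le(L/N)\,\mathsf{dl}_{K,k}(P,Q)$. Sum over $i$ and take the supremum over $h$. ■

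## 3 Statistical robustness under moment conditions

In this section $X$ and $\Xi$ are compact, $f$ is continuous and $\gamma_1,\gamma_2\ge0$ are fixed. Put

$$d:=\operatorname{diam}\Xi,\qquad\kappa:=\max\{1,2d,\gamma_2\},\qquad D:=\max_{x\in X,\ \xi,\eta\in\Xi}\big(f(x,\xi)-f(x,\eta)\big).$$

If $f$ is $L_1$-Lipschitz, as assumed in [15], then $D\le L_1d$.

### 3.1 The penalized minimax problem

For $u=(\mu,\Sigma)\in\mathcal U:=\operatorname{conv}\Xi\times\mathcal S^k$, write $\|u\|:=\|\mu\|+\|\Sigma\|$ and define

$$\Psi(\xi,u):=\operatorname{diag}\left(\begin{bmatrix}-\Sigma&\mu-\xi\\(\mu-\xi)^T&-\gamma_1\end{bmatrix},\ (\xi-\mu)(\xi-\mu)^T-\gamma_2\Sigma\right).$$

Let $g(R,u):=\lambda_{\max}(\mathbb E_R\Psi(\xi,u))$, which is convex in $R$. The ambiguity set of [15, (3.20)] and the optimal value are

$$\mathcal P(u):=\{R\in\mathscr P(\Xi):g(R,u)\le0\},\qquad\vartheta(u):=\inf_{x\in X}\sup_{R\in\mathcal P(u)}\mathbb E_R[f(x,\xi)].$$

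The Slater condition at $u$ says exactly that the margin $\alpha(u):=-\inf_Rg(R,u)$ is positive.

We will use the inequality

$$\|vv^T-ww^T\|\le(\|v\|+\|w\|)\,\|v-w\|.\tag{3.1}$$

When $u$ is replaced by $u'$, the first block of $\Psi$ changes in operator norm by at most $\|\mu-\mu'\|+\|\Sigma-\Sigma'\|$. By (3.1), the second changes by at most $2d\|\mu-\mu'\|+\gamma_2\|\Sigma-\Sigma'\|$. Therefore each $g(R,\cdot)$, and hence $\alpha$, is $\kappa$-Lipschitz.

**Proposition 3.1** *For $a>0$, the function*

$$\vartheta_a(u):=\inf_{x\in X}\ \sup_{R\in\mathscr P(\Xi)}\Big\{\mathbb E_R[f(x,\xi)]-\frac Da\,g(R,u)_+\Big\}$$

*is $(\kappa D/a)$-Lipschitz on $\mathcal U$. It equals $\vartheta(u)$ if $\alpha(u)>a$, and it differs from $\vartheta(u)$ by at most $D$ if $\mathcal P(u)\ne\emptyset$.*

**Proof.** The expression in braces is $(\kappa D/a)$-Lipschitz in $u$. The equality is the Slater case of Lemma 2.1. If $\mathcal P(u)\neq\emptyset$, then $\vartheta(u)\le\vartheta_a(u)\le\inf_x\max_\xi f(x,\xi)\le\vartheta(u)+D$. ■

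### 3.2 Statistical robustness of the optimal value

Fix $\varepsilon\ge0$ and set

$$u_N:=(\mu_N,\Sigma_N+\varepsilon I),\qquad\hat\vartheta_N:=\vartheta(u_N),\qquad C_a:=\frac{\kappa D(1+4d)}{a}.\tag{3.2}$$

The model of [15] is the case $\varepsilon=0$.

**Theorem 3.1 (Quantitative statistical robustness of model (3.2))** *Let $P,Q\in\mathscr P(\Xi)$ and $N\ge1$.*

*(i) Assume the Slater condition at every point of a compact set $U\subset\mathcal U$. Then there is $a>0$, independent of $P,Q,N$, such that $\vartheta$ is $(\kappa D/a)$-Lipschitz on $U$. If $u_N\in U$ almost surely under $P^{\otimes N}$ and $Q^{\otimes N}$, then*

$$\Delta(\hat\vartheta_N;P,Q)\le C_a\,\mathsf{dl}_{K,k}(P,Q).\tag{3.3}$$

*(ii) Assume only that $\mathcal P(u_N)\ne\emptyset$ for every sample. Then for every $a>0$,*

$$\Delta(\hat\vartheta_N;P,Q)\le C_a\,\mathsf{dl}_{K,k}(P,Q)+D\,\big(P^{\otimes N}+Q^{\otimes N}\big)\{\alpha(u_N)\le a\}.\tag{3.4}$$

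**Proof.** Two samples at distance $\rho$ have means at distance at most $\rho$ and, by (3.1), covariances at distance at most $4d\rho$. Thus $\vartheta_a(u_N)$ is $C_a$-Lipschitz in the sample. By Theorem 2.1, it satisfies (3.3) for every $a>0$.

Part (i). The function $\alpha$ is continuous and positive on $U$. Choose $0<a<\min_U\alpha$. Then $\vartheta=\vartheta_a$ on $U$, which gives both assertions.

Part (ii). If $u_j\to u$ and $R_j\in\mathcal P(u_j)$, a subsequence of $R_j$ converges weakly to an element of $\mathcal P(u)$. So $\vartheta$ is upper semicontinuous and $\hat\vartheta_N$ is measurable. By Proposition 3.1, replacing $\vartheta_a(u_N)$ by $\vartheta(u_N)$ changes the expectation of a 1-Lipschitz test function by at most $D$ times the probability that $\alpha(u_N)\le a$. ■

We now compare this with [15], where the Slater condition is imposed on $U_0:=\Xi\times\{\xi\xi^T:\xi\in\Xi\}$. Part (i) with $U=U_0$ contains their Proposition 3.2. The proof of their Theorem 3.1 applies that proposition at $u_N$, and so tacitly assumes $u_N\in U_0$. Under that assumption, its conclusion is (3.3).

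The wording of their theorem would also allow the constant to depend on both $P$ and $Q$. In that reading it is immediate, since the left side is at most $D$ and vanishes when $P=Q$. Their proof, however, claims a constant independent of $P$ and $Q$. The next example shows that no such constant need exist.

**Example 3.1** Let $\Xi=[1,2]$, $f(x,\xi)=\xi$, $\varepsilon=0$ and $\gamma:=\min\{\gamma_1,\gamma_2\}>0$. At every $(\mu,\Sigma)\in U_0=[1,2]\times[1,4]$, the Dirac measure $\delta_\mu$ is strictly feasible. Hence all hypotheses of [15, Theorem 3.1] hold.

For $\sigma\ge0$ and $R\in\mathcal P(\mu,\sigma^2)$, the two constraints and Jensen's inequality give $|\mathbb E_R\xi-\mu|\le\sqrt\gamma\,\sigma$. It follows that

$$\vartheta(\mu,\sigma^2)=\min\{2,\ \mu+\sqrt\gamma\,\sigma\},$$

the value being attained by a Dirac measure.

Let $S_p:=(1-p)\delta_1+p\,\mathrm{Unif}[1,2]$. For small $p$, the law of large numbers and bounded convergence give

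$$\lim_{N\to\infty}\mathbb E_{S_p^{\otimes N}}[\hat\vartheta_N]=1+\frac p2+\sqrt{\gamma\Big(\frac p3-\frac{p^2}4\Big)}.$$

Using the identity as test function, we obtain, as $p\downarrow0$,

$$\sup_N\Delta(\hat\vartheta_N;S_p,S_{4p})\ge(1+o(1))\sqrt{\gamma p/3},\qquad\text{whereas}\qquad\mathsf{dl}_{K,1}(S_p,S_{4p})=\frac{3p}2.$$

The ratio is unbounded. Comparing $S_0$ with $S_p$ also rules out a constant depending on $P$ alone.

**Remark 3.1** The obstruction is degeneracy of $\Sigma_N$. The Slater condition forces $\Sigma\succ0$, while $\Sigma_N$ is arbitrarily small with positive probability. So for $\varepsilon=0$ the tacit assumption of [15] cannot be met by any compact $U$. Part (ii) supplies two usable replacements.

Let $\gamma_1>0$ and $\gamma_2\ge1$, and put $s_N:=\lambda_{\min}(\Sigma_N)$. Evaluating $g$ at $R=P_N$ shows that $P_N\in\mathcal P(u_N)$ and

$$\alpha(u_N)\ge\min\{\gamma_1,\ s_N+\varepsilon,\ (\gamma_2-1)s_N+\gamma_2\varepsilon\}.$$

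- If $\varepsilon>0$, the last term of (3.4) vanishes for $a<\min\{\gamma_1,\varepsilon\}$. Thus (3.3) holds for all $P,Q,N$.
- If $\varepsilon=0$, $\gamma_2>1$, and $P$ and $Q$ have covariances $\succ sI$ with $s>0$, take $a<\min\{\gamma_1,s,(\gamma_2-1)s\}$. The last term of (3.4) then tends to zero as $N\to\infty$, by the law of large numbers.

## 4 Statistical robustness under ζ-ball ambiguity

Now $X$ is any nonempty set, $\Xi$ may be unbounded, $r\ge0$, and

$$\hat\vartheta_N:=\inf_{x\in X}\ \sup_{R\in\mathcal B_{\mathscr G}(P_N,r)}\mathbb E_R[f(x,\xi)].\tag{4.1}$$

The ball is taken among those $R\in\mathscr P(\Xi)$ under which the members of $\mathscr G$ are integrable.

**Theorem 4.1 (Quantitative statistical robustness of model (4.1))** *Assume: (a) every member of $\mathscr G$ is $K$-Lipschitz; (b) for some $M>0$, $f(x,\cdot)/M\in\mathscr G$ for all $x\in X$; (c) $\inf_xf(x,\xi)>-\infty$ for each $\xi\in\Xi$. Then $\hat\vartheta_N$ is $MK$-Lipschitz in the sample, and*

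$$\Delta(\hat\vartheta_N;P,Q)\le MK\,\mathsf{dl}_{K,k}(P,Q)\qquad\text{for all }P,Q\in\mathscr P_1(\Xi),\ N\ge1.$$

**Proof.** Fix $\xi_0\in\Xi$ and let $Z$ be the convex set of distributions at finite $\mathsf{dl}_{\mathscr G}$-distance from $\delta_{\xi_0}$. By (a), $Z$ contains every ball centered at an empirical distribution. Take

$$\varphi(R)=\mathbb E_R[f(x,\xi)],\qquad g(R)=\mathsf{dl}_{\mathscr G}(R,P_N)-r,\qquad s=P_N.$$

Since $g(R)-g(s)=\mathsf{dl}_{\mathscr G}(R,P_N)$, condition (2.2) follows from (b). Lemma 2.1 gives

$$\hat\vartheta_N=\inf_{x\in X}\ \sup_{R\in Z}\Big\{\mathbb E_R[f(x,\xi)]-M\Big(\sup_{h\in\mathscr G}\Big|\mathbb E_Rh-\frac1N\sum_{i=1}^Nh(\xi^i)\Big|-r\Big)_+\Big\}.$$

The inner value lies between $\mathbb E_{P_N}[f(x,\xi)]$ and $\mathbb E_{P_N}[f(x,\xi)]+Mr$, so $\hat\vartheta_N$ is finite by (c). By (a), the expression in braces is $MK$-Lipschitz in the sample, and hence so is $\hat\vartheta_N$. Apply Theorem 2.1. ■

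Both results on balls in [15] are special cases.

- Their Theorem 4.1 is the case $\mathscr G=\{f(x,\cdot):x\in X\}$, $K=L_1$, $M=1$, where $L_1$ is the Lipschitz modulus of $f$ in $\xi$. Condition (c) holds because their $X$ is compact and $f$ is continuous in $x$.
- Their Proposition 4.1, on the learning model, is the case $\mathscr G=\mathscr G_L$, $K=1$, $M=L_2$. Here $f(\boldsymbol w,(\boldsymbol x,y))=c(\langle\boldsymbol w,\boldsymbol x\rangle,y)$ is $L_2$-Lipschitz in $(\boldsymbol x,y)$, and (c) holds because the loss $c$ is nonnegative.

## 5 Statistical robustness of the robust shortfall risk

Let $\Xi\subset\mathbb R$ be compact with diameter $d$, let $r\ge0$, and consider

$$\hat\vartheta_N:=\inf\{t\in\mathbb R:g(t)\le0\},\qquad g(t):=\sup_{R\in\mathcal B_{\mathscr G_L}(P_N,r)}\mathbb E_R[l(-\xi-t)]-\lambda.\tag{5.1}$$

**Theorem 5.1 (Quantitative statistical robustness of model (5.1))** *Assume: (a) $l:\mathbb R\to\mathbb R$ is convex and nondecreasing; (b) $l(z_-)<\lambda<l(z_+)$ for some $z_-<z_+$. Let $L_3$ be a Lipschitz modulus of $l$ on $I:=[z_--d,\,z_++d]$. Then*

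$$\Delta(\hat\vartheta_N;P,Q)\le\frac{L_3\,(d+z_+-z_-)}{\lambda-l(z_-)}\ \mathsf{dl}_{K,1}(P,Q)\qquad\text{for all }P,Q\in\mathscr P(\Xi),\ N\ge1.$$

Condition (b) is the assumption $\lambda\in\operatorname{int}\operatorname{range}l$ of [15]. The modulus $L_3$ exists because a finite convex function on $\mathbb R$ is Lipschitz on bounded intervals. Their separate assumptions of Lipschitz continuity and strict monotonicity are not needed.

**Proof.** Put $t_0:=-\max\Xi-z_+$, $t_1:=-\min\Xi-z_-$ and $a:=\lambda-l(z_-)$. By monotonicity of $l$, for every sample we have $g(t)>0$ when $t\le t_0$, and $g(t_1)\le-a$. So $t$ may be restricted to $Z:=[t_0,t_1]$.

The function $g$ is convex. The Slater case of Lemma 2.1, with $\varphi(t)=-t$ and $s=t_1$, gives

$$\hat\vartheta_N=\inf_{t\in Z}\Big\{t+\frac{t_1-t_0}{a}\,g(t)_+\Big\}.$$

For $t\in Z$ and $\xi\in\Xi$ we have $-\xi-t\in I$. Theorem 4.1, with $X$ a single point, therefore shows that $g(t)$ is $L_3$-Lipschitz in the sample. Hence $\hat\vartheta_N$ is $L_3(t_1-t_0)/a$-Lipschitz in the sample. Since $t_1-t_0=d+z_+-z_-$, Theorem 2.1 finishes the proof. ■

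## 6 Concluding remarks

In each model the robustness constant is an exact penalty parameter multiplied by the Lipschitz modulus of the constraint in the sample. For ζ-balls and shortfall risk, one penalty parameter serves every sample. For the moment model it may blow up as the sample covariance degenerates, and Example 3.1 shows that the uniform bound can then fail. When $\gamma_1>0$ and $\gamma_2\geq1$, adding a fixed positive multiple of the identity to the covariance restores it.
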